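\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\disb}{disb}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{A Short Proof of the FLEA Guarantee\\ for Robust Fair Multisource Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that looks fair on corrupted training data need not be fair in use. The FLEA algorithm of Iofinova, Konstantinov and Lampert guards against this when the data comes from several sources. Their main theorem says that, if most sources are clean, the data that FLEA retains estimates both risk and demographic parity uniformly over any class of finite VC-dimension. We give a one-page proof. It consists of the textbook VC inequality, a majority argument, and a one-line inequality between real numbers that is used twice. The first use replaces the two concentration lemmas for demographic parity in the original proof. The second replaces its long calculation on merging sources. The argument needs no lower bound on the size of any observed group. As a result, it tolerates $18$ times as much heterogeneity and holds once the sample size reaches half the VC-dimension.
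\end{abstract}

\section{Introduction}

Classifiers that make decisions about people are often required to treat demographic groups alike. Whether they do is judged from data, and that data is often gathered from several providers, not all of them reliable. A few faulty or hostile providers can then make an unfair classifier appear fair.

\citet{flea} proposed FLEA for this situation. It compares the sources pairwise, discards those that are far from the majority, and merges the rest. Their main theorem bounds the error of the merged data, for accuracy as well as fairness, by $\cO(\eta)+\widetilde{\cO}(\sqrt{1/n})$. Here $n$ is the size of a source and $\eta$ measures how far the clean sources are from the target distribution.

Most of their proof deals with one obstacle: \emph{the acceptance rate of a group is a ratio whose denominator depends on the data}. The obstacle appears twice. To show that clean sources are accurate, they prove a tail bound for the fairness of a fixed classifier, then a symmetrization inequality and a growth function bound for the fairness measure, and they separately exclude empty groups. To show that merging is harmless, they bound four ratios of group sizes from both sides and carry these bounds through a chain of nested fractions.

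In this note we handle both occurrences with the identity
\begin{equation}\label{eq:identity}
t\,(u-v)=(su-tv)-(s-t)\,u .
\end{equation}
We always take $s$ to be the observed share of a group, $u$ its observed acceptance rate, and $t$ a \emph{population} share. Then $s$ and $su$ are ordinary frequencies of events, which concentrate under sampling and are averaged under merging. The only division is by $t$, which neither the sample nor the adversary can affect. Of the original proof we keep the division into three steps and the short majority argument.

\section{Preliminaries and related work}

\subsection{Fair classification}

An example $(x,y,a)$ consists of an input $x\in\mathcal{X}$, a label $y\in\{0,1\}$ and a protected attribute $a\in\{0,1\}$. Let $\cH$ be a class of classifiers $f:\mathcal{X}\to\{0,1\}$, with the usual measurability conventions. Datasets are multisets, and we identify each with its empirical distribution. For a distribution or dataset $P$ and a group $z\in\{0,1\}$, define the \emph{risk}, the \emph{share} and the \emph{acceptance rate} by
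\[
\cR_P(f)=P(f(x)\neq y),\qquad \pi^z_P=P(a=z),\qquad \gamma^z_P(f)=P(f(x)=1\mid a=z).
\]
The rate of an empty group is set to $0$; any other value in $[0,1]$ would do. In all cases,
\begin{equation}\label{eq:product}
\pi^z_P\,\gamma^z_P(f)=P(f(x)=1,\ a=z).
\end{equation}
The \emph{demographic parity violation} is $\Gamma_P(f)=\gamma^0_P(f)-\gamma^1_P(f)$.

\myparagraph{Estimating fairness from clean data}
\citet{woodworth} and \citet{agarwal} obtain concentration of group rates by conditioning on group membership and showing that every group is large. \citet{flea} combine this technique with a symmetrization argument from \citet{kl22}. We instead apply the VC inequality to joint events, as \citet{kearns} do for fairness measures weighted by group size. Identity~\eqref{eq:identity}, which converts the result into a statement about rates, is the familiar linearization of a ratio estimator; see \citet[Chapter~6]{cochran}. Our contribution is to observe that it settles both difficult steps in the analysis of FLEA.

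\subsection{Robust multisource learning}

\myparagraph{Filtering sources}
The model of untrusted batches goes back to \citet{qiao}. \citet{kfal} filter sources by pairwise distances and prove a guarantee for accuracy. The principle is that a source close to a majority must be close to a clean source. It also underlies the median in metric spaces of \citet{ny}; see \citet[Section~3.2]{hsu}.

\myparagraph{Merging sources}
By Simpson's paradox, a classifier can be fair on every source and unfair on their union. Apart from \citet{flea}, the closest result to our merging step is that of \citet[Section~4]{wang}. They bound the absolute violation on a union by the largest one on its parts plus a term involving odds ratios of the observed group shares. Here we need the distance to the target's violation, which may be far from zero, and we avoid ratios of observed shares. We know of no proof of the FLEA theorem other than the original one.

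\section{Fair multisource learning}

We recall the distances and the algorithm of \citet{flea}.

\begin{definition}[Discrepancy, disparity and disbalance]
For distributions or datasets $P,Q$, let
\begin{gather*}
\disc(P,Q)=\sup_{f\in\cH}|\cR_P(f)-\cR_Q(f)|,\qquad
\disp(P,Q)=\sup_{f\in\cH}|\Gamma_P(f)-\Gamma_Q(f)|,\\
\disb(P,Q)=|\pi^0_P-\pi^0_Q|=|\pi^1_P-\pi^1_Q|,
\end{gather*}
and let $D=\disc+\disp+\disb$. All four satisfy the triangle inequality.
\end{definition}

\subsection{The FLEA algorithm}

The input consists of datasets $S_1,\dots,S_N$ and a parameter $\beta$. The $\beta$-quantile of $N$ numbers is the $k$-th smallest of them, where $k=\lceil\beta N\rceil$.
\begin{enumerate}
\item For every $i$, let $q_i$ be the $\beta$-quantile of $D(S_i,S_1),\dots,D(S_i,S_N)$.
\item Let $I$ be the set of all $i$ for which $q_i$ is at most the $\beta$-quantile of $q_1,\dots,q_N$.
\item Pass the union $S=\bigcup_{i\in I}S_i$ to a fairness-aware learner.
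\end{enumerate}

\subsection{Theoretical analysis}

\subsubsection{Assumptions and adversarial model}\label{sec:model}

The class $\cH$ has finite VC-dimension $d\geq1$. The target distribution is $p$, and the groups are named so that $\tau=\pi^0_p\in(0,\frac12]$. Each of the $N$ sources holds $n$ examples. There is a fixed, unknown set $G$ of $K>N/2$ \emph{clean} sources. For $j\in G$, the dataset $S_j$ is drawn i.i.d.\ from a distribution $p_j$ with
\begin{equation}\label{eq:tv}
\TV(p_j,p)\leq\eta,\qquad
\TV\big(p_j(\cdot\mid a=z),\,p(\cdot\mid a=z)\big)\leq\eta\quad\text{for } z=0,1,
\end{equation}
where $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. An adversary with full knowledge of the data and the distributions chooses the other datasets. FLEA is run with $\frac12<\beta\leq\frac KN$. For $\delta\in(0,1)$ and $n\geq d/2$, put
\begin{equation}\label{eq:eps}
\varepsilon=\sqrt{\frac{8}{n}\Big(d\log\frac{2en}{d}+\log\frac{16N}{\delta}\Big)}
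=\widetilde{\cO}\Big(\sqrt{\frac1n}\Big).
\end{equation}

\subsubsection{Guarantees for FLEA}

We begin with the case in which all clean sources follow the target distribution.

\begin{theorem}[Homogeneous setting]\label{thm:hom}
In the setting of Section~\ref{sec:model}, let $\eta=0$ and $n\geq d/2$. With probability at least $1-\delta$, for all adversaries and all $f\in\cH$,
\[
|\Gamma_S(f)-\Gamma_p(f)|\leq\frac{82\,\varepsilon}{\tau^2},\qquad\qquad
|\cR_S(f)-\cR_p(f)|\leq\frac{18\,\varepsilon}{\tau}.
\]
\end{theorem}

\myparagraph{Discussion}
Both errors vanish at the rate $\widetilde{\cO}(\sqrt{1/n})$, whatever the corrupted sources contain. Since $\tau\leq\frac12$, the statement follows by setting $\eta=0$ in the general result.

\begin{theorem}[Heterogeneous setting]\label{thm:het}
In the setting of Section~\ref{sec:model}, let $\eta<\tau$ and $n\geq d/2$, and put $\rho=\eta+2\varepsilon/(\tau-\eta)$. With probability at least $1-\delta$, for all adversaries and all $f\in\cH$,
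\begin{equation}\label{eq:main}
|\Gamma_S(f)-\Gamma_p(f)|\leq10\rho+\frac{18\rho}{\tau}+\frac{18\rho}{1-\tau},\qquad\qquad
|\cR_S(f)-\cR_p(f)|\leq9\rho .
\end{equation}
\end{theorem}

\myparagraph{Discussion}
Theorem~1 of \citet{flea} assumes $18\eta<\tau$ and $n\geq C(\delta,\tau,d,N,\eta)$, and it concludes that both errors are $\cO(\eta)+\widetilde{\cO}(\sqrt{1/n})$. If $18\eta<\tau$, then $\rho\leq\eta+3\varepsilon/\tau$. Theorem~\ref{thm:het} therefore contains their theorem, with $C=d/2$.

One can also compare the constants that their statement hides. Our coefficients of $\eta$ are no larger than those in their appendix. Our coefficient of the sampling term has an extra factor of order $\tau^{-1/2}$. Appendix~\ref{app:constants} removes this factor in a few lines, after which \eqref{eq:main} implies their explicit bounds too.

\myparagraph{Proof sketch}
The VC inequality controls the frequencies of events in every clean source, and \eqref{eq:identity} turns this into control of the acceptance rates. Every retained source is close to a clean one, because two majorities intersect. Finally, \eqref{eq:identity} shows that each acceptance rate of the union is close to the plain average of the rates of its parts. The complete proof is in Appendices~\ref{app:tools} and~\ref{app:proof}.

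\section{Conclusion}

The guarantee for FLEA needs no concentration theory specific to fairness. Once a rate is multiplied by the share of its group, sampling and merging can both be analyzed on ordinary frequencies, and one division by a population share recovers the rate. Like the original theorem, our result concerns exactly computed distances. The effect of approximating $\disc$ and $\disp$, as implementations do, is not addressed here.

\appendix

\section{Complete proof of Theorem~\ref{thm:het}}

\subsection{Tools}\label{app:tools}

The only result we quote is the classical inequality of \citet[Theorem~2]{vc}, with the growth function bounded by the lemma of \citet{sauer}. The original proof also takes a version of it for granted, to handle the risk.

\begin{fact}[VC inequality]\label{fact:vc}
Let $\mathcal{C}$ be a class of events of VC-dimension at most $d$, where $1\leq d\leq2n$. Let $T$ consist of $m$ i.i.d.\ samples from $P$, where $1\leq m\leq n$. Then for all $r>0$,
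\[
\mathbb{P}\Big(\sup_{E\in\mathcal{C}}|T(E)-P(E)|>r\Big)\leq4\Big(\frac{2en}{d}\Big)^d e^{-mr^2/8}.
\]
\end{fact}

By \eqref{eq:eps}, the right-hand side equals $\delta/(4N)$ when $mr^2=n\varepsilon^2$.

\begin{lemma}[From frequencies to rates]\label{lem:ratio}
Let $s,v\in\mathbb{R}$, $u\in[0,1]$ and $t>0$. If $|s-t|\leq r$ and $|su-tv|\leq r$, then $|u-v|\leq2r/t$.
\end{lemma}

\begin{proof}
We have $t(u-v)=(su-tv)-(s-t)u$, and both terms have absolute value at most $r$.
\end{proof}

\subsection{Proof}\label{app:proof}

\myparagraph{Step 1: Clean sources}
Consider the single event $\{a=0\}$ and the three classes of events
\[
\{f(x)\neq y\},\qquad\{f(x)=1,\ a=0\},\qquad\{f(x)=1,\ a=1\}\qquad\qquad(f\in\cH).
\]
On any given examples, membership in these events is determined by the values of $f$, so each of the four classes has VC-dimension at most $d$. Apply Fact~\ref{fact:vc} to each class and each clean source. With probability at least $1-4K\cdot\delta/(4N)\geq1-\delta$, we have $|S_j(E)-p_j(E)|\leq\varepsilon$ for all these events $E$ and all $j\in G$. Assume from now on that this holds. It involves only the clean data, and the rest of the proof is deterministic.

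By \eqref{eq:product}, Lemma~\ref{lem:ratio} applies with $r=\varepsilon$ to
\[
(s,u)=\big(\pi^z_{S_j},\gamma^z_{S_j}(f)\big),\qquad(t,v)=\big(\pi^z_{p_j},\gamma^z_{p_j}(f)\big).
\]
Here $t\geq\tau-\eta$ by \eqref{eq:tv}, so $|\gamma^z_{S_j}(f)-\gamma^z_{p_j}(f)|\leq2\varepsilon/(\tau-\eta)$. Again by \eqref{eq:tv}, passing from $p_j$ to $p$ changes each risk, share and rate by at most $\eta$. Thus each risk, share and rate of $S_j$ is within $\rho$ of its value under $p$, and
\begin{equation}\label{eq:clean}
\disc(S_j,p)\leq\rho,\qquad\disb(S_j,p)\leq\rho,\qquad\disp(S_j,p)\leq2\rho\qquad\quad(j\in G).
\end{equation}

\myparagraph{Step 2: Retained sources}
By \eqref{eq:clean}, any two clean sources are at $D$-distance at most $8\rho$. Since $k=\lceil\beta N\rceil\leq K$, we get $q_j\leq8\rho$ for all $j\in G$, and hence $q_i\leq8\rho$ for all $i\in I$. Each retained source is therefore within $8\rho$ of at least $k>N/2$ sources, one of which must be clean. Combining this with \eqref{eq:clean} gives
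\begin{equation}\label{eq:retained}
\disc(S_i,p)\leq9\rho,\qquad\disb(S_i,p)\leq9\rho,\qquad\disp(S_i,p)\leq10\rho\qquad\quad(i\in I).
\end{equation}

\myparagraph{Step 3: The union}
Fix $f\in\cH$, drop it from the notation, and write $\avg$ for the average over $i\in I$. Every event $E$ satisfies $S(E)=\avg S_i(E)$. In particular $\cR_S=\avg\cR_{S_i}$, so $|\cR_S-\cR_p|\leq9\rho$.

For $z\in\{0,1\}$, take
\[
(s,u)=\big(\pi^z_S,\gamma^z_S\big),\qquad(t,v)=\big(\pi^z_p,\avg\gamma^z_{S_i}\big).
\]
By \eqref{eq:product}, both $s$ and $su$ are frequencies of events in $S$, so
\[
s-t=\avg\big(\pi^z_{S_i}-t\big),\qquad su-tv=\avg\big[(\pi^z_{S_i}-t)\,\gamma^z_{S_i}\big].
\]
By \eqref{eq:retained}, both have absolute value at most $9\rho$. Lemma~\ref{lem:ratio} yields $|\gamma^z_S-\avg\gamma^z_{S_i}|\leq18\rho/\pi^z_p$. Therefore
\[
|\Gamma_S-\Gamma_p|\leq|\Gamma_S-\avg\Gamma_{S_i}|+\avg|\Gamma_{S_i}-\Gamma_p|
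\leq\frac{18\rho}{\tau}+\frac{18\rho}{1-\tau}+10\rho .
\]
This proves Theorem~\ref{thm:het}.\qed

\section{Discussion of the hidden constants}\label{app:constants}

This section is not needed for the theorems above. It compares \eqref{eq:main} with the explicit bounds reached in the appendix of \citet{flea}. Put
\[
\Delta=16\sqrt{\frac{2\big(d\log(2en/d)+\log(144N/\delta)\big)}{n(\tau-\eta)}},\qquad b=9\eta+7\Delta .
\]
Their calculation requires $2b<\tau$. It bounds the error in risk by $b$ and the error in fairness by
\begin{equation}\label{eq:old}
b+\eta+\frac{2b}{\tau-2b}+\frac{2b}{1-\tau-2b}.
\end{equation}

\myparagraph{Recovering the explicit bounds}
Let $\varepsilon'=\varepsilon\sqrt{2/\tau}$ and suppose that $\eta+\varepsilon'\leq\tau/2$. We claim that \eqref{eq:main} then holds with $\rho=\eta+\varepsilon'$, with probability at least $1-\delta$. Steps 2 and 3 use only \eqref{eq:clean}, so it is enough to prove that statement.

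Treat the events $\{a=0\}$ and $\{f(x)\neq y\}$ as in Step~1. For the rates, condition on the protected attributes in $S_j$, following \citet{woodworth} and \citet{agarwal}. Whenever $|\pi^0_{S_j}-\pi^0_{p_j}|\leq\varepsilon$, group $z$ consists of $m\geq(\tau-\eta-\varepsilon)n\geq\tau n/2$ conditionally i.i.d.\ samples from $p_j(\cdot\mid a=z)$. Since $m\varepsilon'^2\geq n\varepsilon^2$, Fact~\ref{fact:vc} for the events $\{f(x)=1\}$ gives $\sup_f|\gamma^z_{S_j}(f)-\gamma^z_{p_j}(f)|\leq\varepsilon'$, except with conditional probability $\delta/(4N)$. The same union bound as before, together with \eqref{eq:tv}, proves the claim.

Now $\Delta\geq4\sqrt2\,\varepsilon'$, so this $\rho$ satisfies $9\rho\leq b$ and $10\rho\leq b+\eta$. Hence $2b<\tau$ implies our condition $\eta+\varepsilon'\leq\tau/2$, and the two bounds in \eqref{eq:main} are at most \eqref{eq:old} and $b$, respectively.

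\myparagraph{The coefficient of $\eta$ must depend on $\tau$}
Let $0<18\eta<\tau$, $N=3$, $G=\{1,2\}$ and $\beta=\frac23$. Let $\mathcal{X}=\{0,1\}$, and let $\cH$ consist of the zero function and $f(x)=x$. Under $p$, $p_1$ and $p_2$, let $x=0$, let $y$ be a fair coin independent of $a$, and let group $0$ have share $\tau$, $\tau-\eta$ and $\tau+\eta$, respectively. Then \eqref{eq:tv} holds and $\Gamma_p(f)=0$. The adversary supplies a dataset $S_3$ with $x=1$ throughout, in which, up to rounding, half of the labels are $1$ and group $0$ has share $\tau-2\eta$.

As $n\to\infty$, all pairwise discrepancies and disparities tend to $0$ almost surely. So $D(S_1,S_3)$, $D(S_1,S_2)$ and $D(S_2,S_3)$ tend to $\eta$, $2\eta$ and $3\eta$, and eventually $I=\{1,3\}$. It follows that
\[
\Gamma_S(f)\ \longrightarrow\ \frac{\tau-2\eta}{2\tau-3\eta}-\frac{1-\tau+2\eta}{2-2\tau+3\eta}
\ <\ \Big(\frac12-\frac{\eta}{4\tau}\Big)-\frac12=-\frac{\eta}{4\tau}.
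\]
The order $\eta/\tau$ in the fairness bound \eqref{eq:main} is therefore the best possible for FLEA.

\end{document}
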